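# Controllable Accuracy by Reflection: A Short Proof for Gradient and Hessian Learning in Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learning estimates the gradient of a black-box function by fitting a Taylor model on a ball of radius $\varepsilon$. The main guarantee of Kfir, Sarafian, Louzoun and Kraus (2025), Improved Controllable Accuracy, states that a fit with a Hessian term has gradient error $O(\varepsilon^2)$. We prove it with a sign argument that pairs each point of the ball with its mirror image and evaluates no integral over the ball. For a $k$-Lipschitz Hessian in dimension $n$, the constant drops from $nk/2$ to $k/2$, the best constant valid in all dimensions. A second short argument covers evolutionary weights and smoothness assumed at a single point. The original statement omits a smoothness hypothesis that its proof uses. We show that the statement is false without it, and we determine exactly which $\mathcal C^2$ functions on $\mathbb R^n$ satisfy its conclusion.

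## 1 Introduction

In black-box optimization (BBO), an algorithm must minimize a function that it can evaluate but cannot differentiate. Explicit Gradient Learning (EGL) obtains a descent direction from the *mean-gradient*, the slope that best fits nearby function values in the least-squares sense (Sarafian et al. 2020). Its convergence analysis depends on *controllable accuracy*, meaning that the error of this slope shrinks at a known rate with the sampling radius $\varepsilon$.

Kfir et al. (2025) extend EGL with importance weights (EvoGrad), with a Hessian term (HGrad), and with both (EvoGrad²). Their main theorem gives HGrad an error of order $\varepsilon^2$. The proof bounds the optimal loss from both sides, expands it into six terms, computes moments of the ball of orders two, four and six, and solves a quadratic inequality.

We replace this calculation with one observation. If the gradient error were too large, the odd part of the residual would increase in the direction of that error throughout the ball. It would then correlate positively with a linear function, which least squares forbids. The paper offers three things:

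- **Simplicity:** The proof (Appendix A.1) uses the optimality condition, reflections of the ball, and the fundamental theorem of calculus. It depends on no other result in this paper.
- **Strength:** Its constant is smaller by a factor of $n$, and it holds for any value of the Hessian term.
- **Scope:** We also treat the pointwise form of the theorem, the accompanying Hessian estimate, and the weighted theorem.

One correction is needed. The original theorem is printed for all $f\in\mathcal C^2$, but its proof invokes a cubic bound on the Taylor remainder, which $\mathcal C^2$ does not imply. The printed statement is false (Section 6). We prove the $\varepsilon^2$ rate under the hypothesis that the original proof uses, together with a bound valid for every $\mathcal C^2$ function.

**Related works:** In one dimension the mean-gradient is the derivative of Lanczos (1956), whose $O(\varepsilon^2)$ accuracy is classical; see Diekema and Koornwinder (2012). In higher dimensions there are two established routes to bounds of this kind.

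The first is linear-algebraic. Hare, Jarry-Bolduc and Planiden (2020, Theorem 3.3) treat finite symmetric samples by bounding the cubic Taylor remainder and multiplying by the norm of a pseudoinverse. The same authors (2023) study the limit in which the samples fill a fixed shape. On the ball, the pseudoinverse argument needs the second-moment matrix and gives the constant $\sqrt n\,k/6$. Our argument for weights in Appendix A.2 adapts it, and we claim no new method there.

The second route uses Stokes' theorem to rewrite the mean of a spherical estimator as an average of gradients (Flaxman, Kalai and McMahan 2005), and then applies a Taylor expansion. It yields dimension-free bias bounds for such estimators (Akhavan et al. 2024). Tanaka (2026, Proposition 4.1) records the corresponding identity for quadratic regression under a Gaussian design. We use this route only to study optimality, in Appendix A.3.

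Our main proof needs no formula for the minimizer, no moment matrix, no cubic remainder estimate and no integration by parts. Its nearest antecedents are two one-dimensional facts: a nonzero least-squares residual must change sign, and a regression slope is a positively weighted average of derivatives (Yitzhaki 1996). We do not know of an earlier use of the reflection argument for this bound.

**Organization:** Section 2 gives the definitions and hypotheses. Sections 3, 4 and 5 state the results for weights, for Hessian corrections (the main theorem), and for their combination. Section 6 examines sharpness, and Section 7 concludes. The theorems are proved in the appendix.

## 2 Background

**Notation:** Fix a point $x$ of the search domain $\Omega\subseteq\mathbb R^n$ and a radius $\varepsilon>0$. Let $B=\{\tau:\|\tau\|\le\varepsilon\}$. The function $f$ is defined on a neighborhood of $x+B$. Vectors carry the Euclidean norm and matrices the operator norm, while $\|\cdot\|_F$ is the Frobenius norm.

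**Mean-gradient:** For a vector $g$ and a symmetric matrix $A$, define the residual

$$
r_{g,A}(\tau)=f(x)-f(x+\tau)+g^\top\tau+\tfrac12\tau^\top A\tau .
$$

EGL minimizes $\int_B r_{g,0}^2\,d\tau$ over $g$. HGrad minimizes $\int_B r_{g,A}^2\,d\tau$, where $g$ is the value of a vector field at $x$ and $A$ is the symmetric part of its Jacobian there. Affine fields realize every pair $(g,A)$, so this is a minimization over pairs. As in the original theorems, all statements concern exact minimizers of the integral loss.

**Smoothness:** For $d\in\{1,2\}$ and $f\in\mathcal C^d$, let $R_d(\tau)$ be $f(x+\tau)$ minus its Taylor polynomial of degree $d$ at $\tau=0$. The proofs of Kfir et al. use the inequality

$$
|R_d(\tau)|\le \frac{k}{(d+1)!}\,\|\tau\|^{d+1}\qquad(\tau\in B), \tag{1}
$$

with $d=1$ for EvoGrad and $d=2$ for HGrad.

For $d=2$, requiring (1) at all points of $\mathbb R^n$ and all radii is equivalent to requiring a $k$-Lipschitz Hessian. One direction is Taylor's theorem. For the other, mollification preserves (1), so we may assume that $f$ is smooth. Letting $\tau\to0$ gives $|D^3f(x)[v,v,v]|\le k$ for unit vectors $v$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal (Banach 1938), so $\|D^3f\|\le k$.

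Section 4 treats this uniform hypothesis. Section 5 treats (1) at a single point and radius.

## 3 Accuracy with Evolutionary Weights

EvoGrad favors promising samples through a measurable weight $W$. As in the original proof, we assume $0<W_{\min}\le W\le W_{\max}$, and we put $\rho=W_{\max}/W_{\min}$. The estimator is

$$
g_\varepsilon^{EvoGrad}(x)=\operatorname*{arg\,min}_{g\in\mathbb R^n}\int_B W(x+\tau)\,r_{g,0}(\tau)^2\,d\tau .
$$

**Theorem 3.1** (Weighted Controllable Accuracy). *If $f\in\mathcal C^1$ satisfies (1) with $d=1$, then*

$$
\|g_\varepsilon^{EvoGrad}(x)-\nabla f(x)\|\le \tfrac12\sqrt{\rho n}\;k\,\varepsilon .
$$

If $\nabla f$ is $k$-Lipschitz, this applies to all $x\in\Omega$ and all $\varepsilon>0$. The constant in the original proof is at least $(n+2)\rho k$.

## 4 Accuracy with Hessian Corrections

We now come to the main theorem. Fix any symmetric matrix $A$, and let

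$$
g_\varepsilon(x)=\operatorname*{arg\,min}_{g\in\mathbb R^n}\int_B r_{g,A}(\tau)^2\,d\tau . \tag{2}
$$

The loss is a strictly convex quadratic in $g$, so the minimizer exists and is unique. A jointly optimal pair $(g,A)$ is in particular optimal in $g$. Hence (2) includes the HGrad mean-gradient.

**Theorem 4.1** (Improved Controllable Accuracy). *Let $f\in\mathcal C^2$, and let $\omega$ be the maximum of $\|\nabla^2f(y)-\nabla^2f(z)\|$ over $y,z\in x+B$ with $\|y-z\|\le\varepsilon$. Then*

$$
\|g_\varepsilon(x)-\nabla f(x)\|\le\tfrac12\,\omega\,\varepsilon .
$$

*In particular, if $\nabla^2 f$ is $k$-Lipschitz, then*

$$
\|g_\varepsilon(x)-\nabla f(x)\|\le\tfrac12\,k\,\varepsilon^2\qquad\text{for all }x\in\Omega\text{ and all }\varepsilon>0 .
$$

Since $A$ is arbitrary, the theorem also covers a detached Jacobian, which is held fixed during the fit, and plain EGL, where $A=0$. In fact, the optimality condition $\int_B r_{g,A}(\tau)\,\tau\,d\tau=0$ does not involve $A$, because $(\tau^\top A\tau)\,\tau$ is odd. On the unweighted ball, EGL and HGrad therefore have the same exact mean-gradient.

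## 5 Combining Weights and Hessian Corrections

With asymmetric weights, the Hessian term does matter. Take $f(t)=t^2$ and $x=0$, with weight $2$ for $t>0$ and weight $1$ otherwise. The first-order fit has error $\varepsilon/4$, while the second-order fit is exact. In general, fitting the Hessian restores the rate $\varepsilon^2$.

**Theorem 5.1** (Combined Controllable Accuracy). *Let $f\in\mathcal C^2$ satisfy (1) with $d=2$. Let $(g,A)$ minimize $\int_B W(x+\tau)\,r_{g,A}(\tau)^2\,d\tau$ over vectors $g$ and symmetric matrices $A$. Then*

$$
\|g-\nabla f(x)\|\le\tfrac16\sqrt{\rho n}\;k\,\varepsilon^2,
\qquad
\|A-\nabla^2f(x)\|_F\le\tfrac16\sqrt{2\rho\,n(n+2)}\;k\,\varepsilon .
$$

For $W\equiv1$, the first bound is the pointwise theorem in the appendix of Kfir et al., where the constant may depend on $x$. It assumes only the inequality that their proof uses, and it improves their constant from $nk/2$ to $\sqrt n\,k/6$.

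For $W\equiv1$ and $n\ge2$, the second bound implies their auxiliary Hessian estimate $n^2k\varepsilon/6$. For $n=1$ that value is too small: $f(t)=k|t|^3/6$ at $x=0$ gives $A=5k\varepsilon/18$.

## 6 Limits of Controllable Accuracy

### 6.1 Smoothness Requirements

Let $n=1$, $x=0$ and $f(t)=t|t|^a$ with $a>0$. Then $f'(0)=0$, and for every $A$,

$$
g_\varepsilon(0)=\frac{\int_{-\varepsilon}^{\varepsilon}t f(t)\,dt}{\int_{-\varepsilon}^{\varepsilon}t^2\,dt}=\frac{3}{a+3}\,\varepsilon^a .
$$

For $a=3/2$, the function is $\mathcal C^2$ and the error is not $O(\varepsilon^2)$. For $a=1/2$ and $W\equiv1$, it is $\mathcal C^1$ and the error is not $O(\varepsilon)$. Thus both theorems in the main text of Kfir et al. need more smoothness than they state, even if $\Omega$ is bounded or the constant depends on $x$.

### 6.2 The Optimal Constant

On $\mathbb R^n$, the best constant for each function can be found exactly. Write $\operatorname{Lip}(\Delta f)\in[0,\infty]$ for the least Lipschitz constant of the Laplacian of $f$.

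**Theorem 6.1** (Exact Accuracy Constant). *For every $f\in\mathcal C^2(\mathbb R^n)$,*

$$
\sup_{x\in\mathbb R^n,\ \varepsilon>0}\frac{\|g_\varepsilon(x)-\nabla f(x)\|}{\varepsilon^2}=\frac{\operatorname{Lip}(\Delta f)}{2(n+4)} .
$$

So the conclusion of the original theorem holds on $\mathbb R^n$ precisely when $\Delta f$ is Lipschitz. This is a saturation theorem of the classical type (Butzer and Nessel 1971). Feng and Wang (2022) identified $\nabla\Delta f$ as the leading bias term for spherical estimators.

For an example, let $n\ge2$, write a point as $(s,y)\in\mathbb R\times\mathbb R^{n-1}$, and take $f(s,y)=\tfrac12 s\|y\|^2-\tfrac16s^3$. Then

$$
\nabla^2f(s,y)=\begin{pmatrix}-s&y^\top\\ y&sI\end{pmatrix},\qquad \Delta f(s,y)=(n-2)s .
$$

The Hessian is linear in $(s,y)$. Its eigenvalues are $\pm\sqrt{s^2+\|y\|^2}$, together with $s$ repeated $n-2$ times, so it is $1$-Lipschitz. By Theorem 6.1, the best constant for this function is $\frac{n-2}{2(n+4)}$, which tends to $\frac12$. No factor smaller than $\frac12$ can therefore serve in Theorem 4.1 for all $n$.

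## 7 Conclusion

Improved Controllable Accuracy follows from the fact that a function orthogonal to all linear functions on a ball cannot be strictly increasing in any direction. This gives a proof of a few lines with the optimal dimension-free constant. The analysis also shows that, for exact minimizers, the Hessian term has no effect on the gradient under uniform sampling but can gain a full order under asymmetric weights. Extending these bounds to finite samples and trained networks is a natural next step.

## References

Akhavan, A.; Chzhen, E.; Pontil, M.; and Tsybakov, A. B. 2024. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *Journal of Machine Learning Research* 25. arXiv:2306.02159.

Banach, S. 1938. Über homogene Polynome in $(L^2)$. *Studia Mathematica* 7: 36–44.

Butzer, P. L.; and Nessel, R. J. 1971. *Fourier Analysis and Approximation*. Birkhäuser.

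Diekema, E.; and Koornwinder, T. H. 2012. Differentiation by integration using orthogonal polynomials, a survey. *Journal of Approximation Theory* 164: 637–667.

Feng, Y.; and Wang, T. 2022. Stochastic zeroth order gradient and Hessian estimators: variance reduction and refined bias bounds. arXiv:2205.14737.

Flaxman, A. D.; Kalai, A. T.; and McMahan, H. B. 2005. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 385–394.

Hare, W.; Jarry-Bolduc, G.; and Planiden, C. 2020. Error bounds for overdetermined and underdetermined generalized centred simplex gradients. arXiv:2006.00742.

Hare, W.; Jarry-Bolduc, G.; and Planiden, C. 2023. Limiting behaviour of the generalized simplex gradient as the number of points tends to infinity on a fixed shape in $\mathbb R^n$. *Set-Valued and Variational Analysis* 31(1).

Kfir, Y.; Sarafian, E.; Louzoun, Y.; and Kraus, S. 2025. EvoGrad: Evolutionary-weighted gradient and Hessian learning for black-box optimization. arXiv:2502.04829.

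Lanczos, C. 1956. *Applied Analysis*. Prentice-Hall.

Sarafian, E.; Sinay, M.; Louzoun, Y.; Agmon, N.; and Kraus, S. 2020. Explicit gradient learning for black-box optimization. In *ICML*, 8480–8490.

Tanaka, N. 2026. Regression functions as fields on covariate space: evolution equations, the Hessian, and identification. arXiv:2610.37500.

Yitzhaki, S. 1996. On using linear regressions in welfare economics. *Journal of Business & Economic Statistics* 14(4): 478–486.

## Appendix A: Theoretical Analysis

### A.1 Accuracy of the Mean-Gradient

*Proof of Theorem 4.1.* Write $g=g_\varepsilon(x)$ and $r=r_{g,A}$. Fix a unit vector $u$, and set

$$
h(\tau)=r(\tau)-r(-\tau)=2g^\top\tau-f(x+\tau)+f(x-\tau).
$$

Optimality of $g$ gives $\int_B r(\tau)\,u^\top\tau\,d\tau=0$. Since $B=-B$, the same holds with $h$ in place of $r$. Pairing each $\tau$ with its mirror image $\tau'=\tau-2(u^\top\tau)u$, we get

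$$
0=\int_B h(\tau)\,u^\top\tau\,d\tau=\int_{B\cap\{u^\top\tau>0\}}\big(h(\tau)-h(\tau')\big)\,u^\top\tau\,d\tau .
$$

In the last integral, the segment from $\tau'$ to $\tau$ lies in $B$ and has direction $u$. If $u^\top\nabla h$ were positive throughout $B$, the integrand would be positive. Hence $u^\top\nabla h(\xi)\le0$ for some $\xi\in B$. Since $\nabla h(\xi)=2g-\nabla f(x+\xi)-\nabla f(x-\xi)$, this gives

$$
\begin{aligned}
2u^\top\big(g-\nabla f(x)\big)&\le u^\top\big(\nabla f(x+\xi)-2\nabla f(x)+\nabla f(x-\xi)\big)\\
&=\int_0^1u^\top\big(\nabla^2f(x+t\xi)-\nabla^2f(x+t\xi-\xi)\big)\,\xi\,dt\;\le\;\omega\,\varepsilon .
\end{aligned}
$$

Maximizing over $u$ proves the first bound. A $k$-Lipschitz Hessian has $\omega\le k\varepsilon$, which proves the second. ∎

### A.2 Accuracy of the Weighted Estimators

*Proof of Theorems 3.1 and 5.1.* Take $d=1$ for the first theorem and $d=2$ for the second. Let $g$ be the fitted gradient and put $\delta=g-\nabla f(x)$. Put $D=0$ if $d=1$, and $D=A-\nabla^2f(x)$ if $d=2$.

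The fitted polynomial is the orthogonal projection of $f(x+\tau)-f(x)$, in $L^2(B,W(x+\tau)\,d\tau)$, onto the polynomials of degree at most $d$ that vanish at $0$. This projection fixes the Taylor polynomial of $f(x+\tau)-f(x)$, so it sends $R_d$ to $\delta^\top\tau+\frac12\tau^\top D\tau$.

Projection does not increase the weighted norm, and removing the weight costs a factor of at most $\rho$ in the squared norm. The cross term is odd and then integrates to zero, leaving

$$
\int_B(\delta^\top\tau)^2\,d\tau+\frac14\int_B(\tau^\top D\tau)^2\,d\tau\le\rho\int_BR_d^2\,d\tau . \tag{3}
$$

By rotation invariance, the first term equals $\frac{\|\delta\|^2}{n}\int_B\|\tau\|^2d\tau$. By (1), the right side is at most $\rho\big(\frac{k\varepsilon^d}{(d+1)!}\big)^2\int_B\|\tau\|^2d\tau$. Cancelling the common integral gives both gradient bounds.

For the Hessian bound, rotate coordinates so that $D$ is diagonal, and put $m=\frac13\int_B\tau_1^4\,d\tau$. For $i\ne j$, rotation invariance gives $\int_B\big((\tau_i+\tau_j)/\sqrt2\big)^4d\tau=3m$, and expanding yields $\int_B\tau_i^2\tau_j^2\,d\tau=m$. Therefore

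$$
\int_B(\tau^\top D\tau)^2\,d\tau=m\big(2\|D\|_F^2+(\operatorname{tr}D)^2\big),\qquad \int_B\|\tau\|^4\,d\tau=m\,n(n+2).
$$

Since $|R_2(\tau)|\le\frac{k\varepsilon}{6}\|\tau\|^2$ on $B$, inequality (3) gives $\frac12\|D\|_F^2\le\rho\big(\frac{k\varepsilon}{6}\big)^2n(n+2)$. ∎

### A.3 Sharpness Analysis

*Proof of Theorem 6.1.* Write $g=g_\varepsilon(x)$. The function $\varepsilon^2-\|\tau\|^2$ vanishes on $\partial B$ and has gradient $-2\tau$. Integrating the optimality condition by parts gives

$$
0=\int_B2\tau\,r_{g,A}(\tau)\,d\tau=\int_B(\varepsilon^2-\|\tau\|^2)\big(g+A\tau-\nabla f(x+\tau)\big)\,d\tau .
$$

The term $A\tau$ is odd. Hence

$$
g_\varepsilon(x)=\mathbb E\,\nabla f(x+\varepsilon Z), \tag{4}
$$

where $Z$ has density proportional to $1-\|z\|^2$ on the unit ball. This distribution satisfies $\mathbb EZ=0$ and

$$
\mathbb E\|Z\|^2=\frac{\int_0^1(1-t^2)\,t^{n+1}\,dt}{\int_0^1(1-t^2)\,t^{n-1}\,dt}=\frac n{n+4},\qquad \mathbb E\,ZZ^\top=\frac{I}{n+4}.
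$$

Suppose first that $f$ is smooth, and let $M=\operatorname{Lip}(\Delta f)=\sup\|\nabla\Delta f\|$. Taylor expansion in (4) gives

$$
\lim_{\varepsilon\to0}\frac{g_\varepsilon(x)-\nabla f(x)}{\varepsilon^2}=\frac{\nabla\Delta f(x)}{2(n+4)} .
$$

So the supremum in the theorem is at least $\frac{M}{2(n+4)}$.

For the reverse inequality, assume $M<\infty$ and fix a unit vector $u$. The function $v(\tau)=u^\top\nabla f(x+\tau)-\frac M{2n}\|\tau\|^2$ satisfies $\Delta v\le0$. By the mean value inequality for superharmonic functions, its average over every sphere centered at $0$ is at most $v(0)$. Since the law of $Z$ is rotation invariant, $\mathbb E\,v(\varepsilon Z)\le v(0)$. By (4), this says

$$
u^\top\big(g_\varepsilon(x)-\nabla f(x)\big)\le\frac{M\varepsilon^2}{2n}\,\mathbb E\|Z\|^2=\frac{M\varepsilon^2}{2(n+4)} .
$$

This proves the theorem for smooth $f$.

For general $f\in\mathcal C^2$, convolve with smooth probability densities whose supports shrink to $0$. The maps $f\mapsto g_\varepsilon-\nabla f$ and $f\mapsto\Delta f$ commute with this operation, the first by (4). Neither side of the claimed identity can therefore increase under mollification. The continuous functions $g_\varepsilon-\nabla f$ and $\Delta f$ are pointwise limits of their mollifications, so each side is also at most the lower limit of its mollified values. Both sides thus converge to their values at $f$, and the identity passes to the limit. ∎
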